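# Widths and Norm Approximation Coefficients of Convex Cones and Their Relationship with the Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lara and Tunçel showed that, in Euclidean space, the width $\tau_K$ of a regular convex cone $K$ is at most its norm approximation coefficient $\delta_K$. We ask what limits the gap between these two measures. For the Euclidean norm, we prove that $\delta_K\le 2\sqrt{\vartheta(K)}\,\tau_K$, where $\vartheta(K)$ is the optimal barrier parameter of $K$, and that the constant 2 cannot be lowered. The same argument gives a dimension-free form of Steinhagen's inequality. Its best constant is twice the asymptotic constant of the classical form. For an arbitrary norm in dimension $n$ and an integer $3\le k\le n$, we show that the supremum of $\delta_K/\tau_K$ over the cones with $\vartheta(K)\le k$ is, within universal factors, the absolutely summing constant of the dual norm computed with $k$ vectors. Finally, in the Euclidean case, we bound the generalized Cheung-Cucker measure of cones of infeasibility certificates. We also give a procedure which approximates both measures within a factor $O(\sqrt\vartheta)$, given a computable $\vartheta$-barrier and an interior point for the dual cone.

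**Keywords:** convex cones, condition numbers, self-concordant barriers, Steinhagen's inequality, hyperbolic polynomials, absolutely summing constants

**AMS Subject Classification:** 90C25, 90C51, 52A40, 46B07

# 1 Introduction, Definitions and Notation

Let $E$ be a real normed space of finite dimension $n\ge2$. Let $K\subset E$ be a *regular* cone, that is, a closed, convex, pointed cone with nonempty interior. We write $\|\cdot\|$ both for the norm of $E$ and for the dual norm of $E^*$. The dual cone is $K^*$, and $p\preceq q$ means $q-p\in K^*$. With $K(1):=\{x\in K:\|x\|\le1\}$, the *width* and the *norm approximation coefficient* of $K$ are

$$\tau_K:=\max\{r: B(x,r)\subseteq K \text{ for some } x \text{ with } \|x\|=1\},$$

$$\delta_K:=\max\{r: B(0,r)\subseteq \operatorname{conv}[K(1)\cup -K(1)]\}.$$

The first quantifies the statement $\operatorname{int}(K)\neq\emptyset$, and the second quantifies the equivalent statement $K-K=E$. Both occur in the condition-based analysis of conic systems; see Freund and Vera [7] and Epelman and Freund [5]. The latter proved that $\delta_K\ge\tau_K/(1+\tau_K)$.

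Lara and Tunçel [16] studied the Euclidean case. They proved that $\tau_K\le\delta_K$ and identified $1/\tau_K$ with a generalization of the condition measure of Cheung and Cucker [3]. They also showed that $\delta_K=1/\sqrt2$ whenever $K=K^*$. Following Sturm [22], they recorded that a symmetric cone has $\tau_K=1/\sqrt{\kappa(K)}$ in its self-dual inner product, where $\kappa(K)$ is the Carathéodory number. So, for these cones,

$$\delta_K/\tau_K=\sqrt{\kappa(K)/2}. \tag{1}$$

The dimension does not appear in (1). This suggests the following question: *what takes the place of (1) for an arbitrary cone and an arbitrary norm?*

We will see that the Carathéodory number gives no bound in general, and that the barrier parameter does. By a *$\vartheta$-barrier* we mean a $\vartheta$-logarithmically homogeneous self-concordant barrier [18]. Let $\vartheta(K)$ be the infimum of those $\vartheta$ for which $K$ has a $\vartheta$-barrier. Then $1\le\vartheta(K)=\vartheta(K^*)\le n$ (see [18, 13]), and $\vartheta(K)=\kappa(K)$ for symmetric cones (Güler and Tunçel [11]).

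The question has a classical counterpart. Let $C\subset\mathbb R^m$ be a convex body with minimal width $w(C)$ and inradius $r(C)$, and let $K_C$ be the cone generated by $\{1\}\times C$. Steinhagen's inequality [21] gives $w(C)\le2\sqrt{m+1}\,r(C)$, which is asymptotically tight for regular simplices. Brandenberg and König [2] proved that $w(C)\le(s+1)\,r(C)$, where $s$ is the Minkowski asymmetry of $C$. They also showed that the better of their bound and Steinhagen's exact bound is optimal in terms of $s$ and $m$. With the standard estimate $s\le\vartheta(K_C)-1$, these results yield

$$w(C)\le\min\left\{2\sqrt{m+1},\ \vartheta(K_C)\right\}r(C). \tag{2}$$

For a spectrahedron given by $k\times k$ matrices, both terms in the minimum can be of order $k$.

Section 2 collects dual characterizations of the two measures. In Section 3, we prove for the Euclidean norm that

$$\delta_K\le2\sqrt{\vartheta(K)}\,\tau_K\qquad\text{and}\qquad w(C)\le4\sqrt{\vartheta(K_C)}\,r(C).$$

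Section 4 shows, using elementary symmetric polynomials, that neither constant can be lowered. In Section 5, we determine the worst ratio $\delta_K/\tau_K$ for an arbitrary norm, up to a universal factor. Section 6 returns to the Euclidean norm and treats infeasibility certificates and computation.

Our proofs build an element of $K^*$ one term at a time under the control of a barrier. This idea is due to Batson, Spielman and Srivastava [1]. Saunderson [20] extended their sparsification theorem to convex cones, with size linear in $\vartheta$ under an extra condition on the barrier. Friedland [8] gives a variational approach and reports a theorem of Liu that attains linear size for arbitrary barriers. The orders of magnitude of our upper bounds can also be extracted from such theorems, by the reduction in Section 5. The sharp constants come from a potential function which couples the barrier with the norm. Our comparison of insertions with deletions is reminiscent of exchange arguments in optimal design [6].

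# 2 Dual Characterizations of $\tau$ and $\delta$

The following facts are known; for part (c), see Iusem and Seeger [15]. We include the short proofs. In the Euclidean case we identify $E^*$ with $E$.

**Lemma 2.1** *Let $K$ be a regular cone and $Z:=\operatorname{conv}\{z\in K^*:\|z\|=1\}$.*

*(a) $\tau_K=\min\{\|f\|:f\in Z\}$.*

*(b) $\delta_K\|p-q\|\le\|p+q\|$ for all $p,q\in K^*$.*

*(c) If the norm is Euclidean, then $\delta_K=\min\{\frac12\|p+q\|:\ p,q\in K^*,\ \|p\|=\|q\|=1\}$. That is, $\delta_K=\cos(\theta/2)$, where $\theta$ is the largest angle between two nonzero vectors of $K^*$.*

**Proof.** (a) We have $B(x,r)\subseteq K$ iff $\langle f,x\rangle\ge r$ for all $f\in Z$. Hence $\tau_K=\max_{\|x\|\le1}\min_{f\in Z}\langle f,x\rangle$, and the minimax theorem applies.

(b) For $x\in K(1)$, we have $|\langle p-q,x\rangle|\le\langle p+q,x\rangle\le\|p+q\|$. The bound $|\langle p-q,x\rangle|\le\|p+q\|$ extends to $\operatorname{conv}[K(1)\cup-K(1)]$, which contains $B(0,\delta_K)$.

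(c) The support function of $K(1)$ at $v$ is $\operatorname{dist}(-v,K^*)$. Therefore,

$$\delta_K=\min_{\|v\|=1}\max\{\operatorname{dist}(v,K^*),\operatorname{dist}(-v,K^*)\}.$$

Given unit vectors $p\ne q$ in $K^*$, let $v:=(p-q)/\|p-q\|$. The distances from $v$ to $\mathbb R_+p$ and from $-v$ to $\mathbb R_+q$ both equal $\frac12\|p+q\|$. This proves "$\le$", and also that $\delta_K<1$. Conversely, let $v$ attain the minimum. Normalizing the projections of $v$ and $-v$ onto $K^*$ gives unit vectors $p,q\in K^*$ with $\langle v,p-q\rangle\ge2\sqrt{1-\delta_K^2}$. By the parallelogram law, $\|p+q\|\le2\delta_K$. □

Parts (a) and (c) give at once the Euclidean inequality $\tau_K\le\delta_K$ of [16].

Next, let $F$ be a $\vartheta$-barrier for $K^*$. For $y\in\operatorname{int}(K^*)$, put $g(y):=-F'(y)$ and $\|h\|_y:=F''(y)[h,h]^{1/2}$. We use the following standard properties (see [17, Chapter 5] and [18]).

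(B1) $g(y)\in\operatorname{int}(K)$ and $\langle y,g(y)\rangle=\|y\|_y^2=\vartheta$.

(B2) $\|z\|_y\le\langle z,g(y)\rangle$ for every $z\in K^*$.

(B3) If $\|h\|_y<1$, then $y+h\in\operatorname{int}(K^*)$ and

$$F(y+h)\le F(y)-\langle h,g(y)\rangle-\|h\|_y-\ln(1-\|h\|_y).$$

**Lemma 2.2** *Let $y\in\operatorname{int}(K^*)$, $z\in K^*$ and $\alpha:=\langle z,g(y)\rangle$.*

*(a) If $\alpha<1$, then $y-z\in\operatorname{int}(K^*)$ and $F(y-z)\le F(y)-\ln(1-\alpha)$.*

*(b) $F(y+z)\le F(y)-\ln(1+\alpha)$.*

**Proof.** Part (a) follows from (B2) and (B3). For (b), assume $z\neq0$ and let $\alpha(t):=\langle z,g(y+tz)\rangle>0$. By (B2), $\alpha'(t)=-\|z\|^2_{y+tz}\ge-\alpha(t)^2$. Hence $\alpha(t)\ge\alpha/(1+t\alpha)$. Now integrate over $[0,1]$. □

# 3 The Euclidean Case

The next lemma is the heart of the paper. It finds a long vector in an order interval.

**Lemma 3.1** *Suppose $K^*$ has a $\vartheta$-barrier, and let $T$ be a linear map from $E^*$ to a Euclidean space. Let $f=\sum_{i=1}^N\lambda_iz_i$ be a convex combination of vectors $z_i\in K^*$ such that $\|Tz_i\|=1$ for every $i$ and $Tf=0$. Then there exists $p$ with*

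$$0\preceq p\preceq f\qquad\text{and}\qquad\|Tp\|\ge\frac1{4\sqrt\vartheta}.$$

**Proof.** Fix $y\in\operatorname{int}(K^*)$ with $4\vartheta f\preceq y$. It suffices to find $p$ with $0\preceq p\preceq y$ and $\|Tp\|^2>\vartheta$. Indeed, we can then let $y\to4\vartheta f$, take a limit point of these bounded vectors $p$, and divide by $4\vartheta$. So, suppose for a contradiction that

$$\|Tp\|^2\le\vartheta\quad\text{whenever } 0\preceq p\preceq y. \tag{3}$$

A *$k$-configuration* is a list of $k$ pairs $(v_j,t_j)$, with $v_j\in\{z_1,\dots,z_N\}$ and $t_j\ge0$, such that $p:=\sum_jt_jv_j$ satisfies $y-p\in\operatorname{int}(K^*)$. Repetitions are allowed. Its potential is

$$\Phi:=F(y-p)-\sum_jt_j-\frac12\sum_{i<j}t_it_j\langle Tv_i,Tv_j\rangle .$$

The weights $t_j$ are bounded, since $K^*$ is pointed, and $F$ tends to $+\infty$ at the boundary. Thus $\Phi$ attains a minimum $\mu_k$ over the $k$-configurations.

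Consider an optimal $k$-configuration, and write

$$g:=g(y-p),\qquad\alpha_j:=t_j\langle v_j,g\rangle,\qquad\beta_j:=1+\tfrac12\langle Tv_j,T(p-t_jv_j)\rangle .$$

As a function of $t_j$, the potential is $F(y-p)-t_j\beta_j$ plus a constant, and $\beta_j$ does not depend on $t_j$. So optimality gives

$$\alpha_j=t_j\beta_j, \tag{4}$$

which also holds when $t_j=0$. Summing over $j$,

$$\langle p,g\rangle=\sum_j\alpha_j=\frac12\|Tp\|^2+\sum_j\left(t_j-\frac{t_j^2}2\right)\le\frac12\|Tp\|^2+\frac k2. \tag{5}$$

We claim that for every $k\ge0$, every optimal $k$-configuration has $\alpha_j\ge1$ for all $j$. This is vacuous for $k=0$. Suppose it holds for $k$, and take an optimal $k$-configuration. Then $k\le\langle p,g\rangle$, so (5) and (3) imply

$$k\le\langle p,g\rangle\le\|Tp\|^2\le\vartheta. \tag{6}$$

By (B1),

$$4\vartheta\langle f,g\rangle\le\langle y,g\rangle=\vartheta+\langle p,g\rangle\le2\vartheta .$$

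Put $\beta(z):=1+\frac12\langle Tz,Tp\rangle$. Since $Tf=0$,

$$\sum_i\lambda_i\beta(z_i)=1\ge2\sum_i\lambda_i\langle z_i,g\rangle .$$

Hence some $z_i$ satisfies $\beta(z_i)\ge2\langle z_i,g\rangle>0$. Append the pair $(z_i,1/\beta(z_i))$. By Lemma 2.2(a), the result is a $(k+1)$-configuration, and the barrier term grows by at most $\ln2$. The rest of the potential drops by exactly 1. Therefore,

$$\mu_{k+1}\le\mu_k-(1-\ln2).$$

Now take any optimal $(k+1)$-configuration and delete its $j$th pair. By Lemma 2.2(b) and (4),

$$\mu_k\le\mu_{k+1}-\ln(1+\alpha_j)+t_j\beta_j=\mu_{k+1}+\alpha_j-\ln(1+\alpha_j).$$

Thus $\alpha_j-\ln(1+\alpha_j)\ge1-\ln2$. The left-hand side is strictly increasing in $\alpha_j\geq0$, so $\alpha_j\ge1$. This proves the claim.

It follows that (6) holds for every $k$, which is impossible. □

**Theorem 3.1** *For every regular cone $K$ in a Euclidean space,*

$$\frac1{\tau_K^2}-1\le4\vartheta(K)\left(\frac1{\delta_K^2}-1\right).$$

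*In particular, $\tau_K\le\delta_K\le2\sqrt{\vartheta(K)}\,\tau_K$.*

**Proof.** Take any $\vartheta$-barrier for $K^*$, and write $\tau:=\tau_K<1$. Let $f=\sum_i\lambda_iz_i$ be the point of least norm in $Z$, where the $z_i\in K^*$ are unit vectors and all $\lambda_i>0$. Every $z\in Z$ satisfies $\langle z,f\rangle\ge\|f\|^2=\tau^2$. Hence

$$\langle z_i,f\rangle=\tau^2\quad\text{for every } i. \tag{7}$$

Let $\Pi$ be the orthogonal projection onto $f^\perp$. Lemma 3.1 applies with $T:=\Pi/\sqrt{1-\tau^2}$. We obtain $p,q\in K^*$ with $p+q=f$ and

$$h:=\|\Pi p\|\ge\frac{\sqrt{1-\tau^2}}{4\sqrt\vartheta}.$$

With $u:=f/\tau$ and $v:=\Pi p/h$, write $p=h(au+v)$ and $q=h(bu-v)$. Here $a+b=\tau/h>0$. The angle between $p$ and $q$ is $\pi-\arctan a-\arctan b$. Since $ab\le(a+b)^2/4$,

$$\arctan a+\arctan b=\arg\big(1-ab+\mathrm i(a+b)\big)\le2\arctan\frac{a+b}2 .$$

Lemma 2.1(c) now gives $\delta_K\le\sin\arctan\frac\tau{2h}$. Therefore,

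$$\frac1{\delta_K^2}-1\ge\frac{4h^2}{\tau^2}\ge\frac1{4\vartheta}\left(\frac1{\tau^2}-1\right).$$

Finally, let $\vartheta$ decrease to $\vartheta(K)$. The last assertion follows since $4\vartheta(K)\ge1$. □

**Theorem 3.2** *Every convex body $C\subset\mathbb R^m$ satisfies $w(C)\le4\sqrt{\vartheta(K_C)}\,r(C)$. In particular, if $C$ is the solution set of a strictly feasible linear matrix inequality with $k\times k$ matrices, then $w(C)\le4\sqrt k\,r(C)$.*

**Proof.** Translate $C$ so that a largest inscribed ball, of radius $r$, is centered at the origin. The origin then lies in the convex hull of the unit normals at the contact points. That is, there are unit vectors $a_i$ and convex weights $\lambda_i$ with $\sum_i\lambda_ia_i=0$ and $z_i:=(r,a_i)\in K_C^*$.

Take any $\vartheta$-barrier for $K_C^*$, and apply Lemma 3.1 with $T(b,a):=a$ and $f=(r,0)$. We get $(b,a)$ with $\|a\|\ge1/(4\sqrt\vartheta)$ and $0\le b+\langle a,x\rangle\le r$ on $C$. Hence $w(C)\le r/\|a\|\le4\sqrt\vartheta\,r$.

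For the last statement, $-\ln\det$ of the homogenized matrix pencil is a $k$-barrier for $K_C$. □

For self-dual cones, Sturm's formula survives as an inequality, with no loss in the constant.

**Proposition 3.1** *Let $K$ be a regular cone in a Euclidean space with $K^*\subseteq K$. Then $\tau_K\ge1/\sqrt{\vartheta(K)}$.*

**Proof.** Take $f$ and $z_i$ as in (7), a $\vartheta$-barrier for $K^*$, and $s\in\operatorname{int}(K^*)$. Put $y:=f+s$. By (B1), $\langle f,g(y)\rangle<\vartheta$. So some $z_i$ has $\langle z_i,g(y)\rangle<\vartheta$, and Lemma 2.2(a) gives $y-z_i/\vartheta\in K^*$. Pairing this vector with $z_i\in K$ yields $\tau_K^2+\|s\|\ge1/\vartheta$. Let $s\to0$ and $\vartheta\to\vartheta(K)$. □

Note that $\vartheta(K)$ cannot be replaced by any function of $\kappa(K)$ in Theorem 3.1 or Proposition 3.1. To see this, take strictly convex cones $K\supseteq\mathbb R^n_+$ converging to $\mathbb R^n_+$. They satisfy $\kappa(K)=2$, $K^*\subseteq K$ and $\delta_K\ge1/\sqrt2$, while $\tau_K\to1/\sqrt n$.

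# 4 Sharpness of the Constants

Simplices attain only half of the bound in Theorem 3.2. To attain all of it asymptotically, we use cones whose dimension is much larger than their barrier parameter.

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$, and let $\mathbf 1$ be the vector of all ones. In any number of variables that is at least $j$, define

$$\Gamma_j:=\{u:\ e_1(u)>0,\dots,e_j(u)>0\}.$$

This is the open hyperbolicity cone of $e_j$. For $j\ge2$, its closure is a regular cone (Gårding [9]) with the $j$-barrier $-\ln e_j$ (Güler [10]). We write $u\backslash I$ for the vector obtained from $u$ by deleting the entries indexed by $I$.

**Lemma 4.1** *Let $j\ge2$ and $u\in\Gamma_j$. Then for every $i$, we have (a) $u\backslash i\in\Gamma_{j-1}$ and (b) $u_i\ge-e_1(u)/(j-1)$.*

**Proof.** (a) Let $2\le l\le j$. The $i$th unit vector lies in $\operatorname{cl}(\Gamma_l)$. So (B1), applied to $-\ln e_l$, gives $e_{l-1}(u\backslash i)=\partial_ie_l(u)>0$.

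(b) Let $N$ be the number of variables. Replace every entry other than $u_i$ by the average $b:=(e_1(u)-u_i)/(N-1)$, which is positive by (a). By convexity and symmetry, the new vector lies in $\Gamma_j$. Positivity of $e_j$ at this vector reads $ju_i+(N-j)b>0$. Hence $ju_i>-(N-1)b=u_i-e_1(u)$. □

In the rest of this section, $d$ is a sufficiently large integer, the norm is the standard Euclidean one, and

$$n:=d^3,\qquad\ell:=\left\lceil\sqrt{d\ln d}\,\right\rceil,\qquad K_d:=(\operatorname{cl}(\Gamma_d))^*\subset\mathbb R^n .$$

Thus $\vartheta(K_d)\le d$. This example was suggested by the connection between repeated differentiation of polynomials and free convolution powers (see [14]). The proof uses only an elementary recursion, in the spirit of Heilmann and Lieb [12].

**Lemma 4.2** *Let $p\in K_d^*$ be a unit vector and $u:=p+\mathbf 1/n$. There is an index set $I$ with $|I|\le\ell$ such that*

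$$\sum_{i\notin J}u_i(1+t_i)^2\ge0$$

*for every $J\supseteq I$ with $|J|\le2\ell$ and every $t\in\mathbb R^n$ with $\|t\|^2\le d-6\ell$.*

**Proof.** For $v\in\Gamma_j$, put $r_j(v):=e_{j-1}(v)/e_j(v)>0$. For $j\ge2$, Lemma 4.1(a) allows us to write

$$e_{j-1}(v)=e_{j-1}(v\backslash i)\,[1+v_ir_{j-1}(v\backslash i)].$$

In particular, the bracket is positive. Dividing the identity $je_j(v)=\sum_iv_ie_{j-1}(v\backslash i)$ by $e_{j-1}(v)$, we get

$$\frac j{r_j(v)}=\sum_i\frac{v_i}{1+v_ir_{j-1}(v\backslash i)}\le\sum_i\frac{v_i}{1+\gamma v_i}\qquad\text{for } 0\le\gamma\le\min_ir_{j-1}(v\backslash i). \tag{8}$$

Indeed, all denominators are positive in this range, and $v_i/(1+\gamma v_i)$ is nonincreasing in $\gamma$ for either sign of $v_i$.

Note that $u\in\Gamma_d$. Let $I_0:=\emptyset$ and $\gamma_l:=r_{d-l}(u\backslash I_l)$, where $I_{l+1}$ is obtained from $I_l$ by adding an index which makes $\gamma_{l+1}$ as small as possible. We compare $\gamma_0$ with $\gamma_\ell$. By (B1) for $-\ln e_d$,

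$$d=\langle u,g(u)\rangle\ge\frac1n\langle\mathbf 1,g(u)\rangle=\frac{n-d+1}n\,\gamma_0,$$

so $\gamma_0\le2d$. By (8) with $\gamma=0$, we have $(d-\ell)/\gamma_\ell\le\|u\|_1\le\sqrt n+1$. Thus $\gamma_\ell/\gamma_0\ge1/n$ for large $d$. So, for some $l<\ell$,

$$\frac{\gamma_{l+1}}{\gamma_l}\ge n^{-1/\ell}\ge1-\frac{3\ln d}\ell\ge1-\frac{3\ell}d .$$

Put $I:=I_l$ and $\gamma:=\gamma_{l+1}$. By (8), $1+\gamma u_i>0$ for $i\notin I$, and

$$\sum_{i\notin I}\frac{\gamma u_i}{1+\gamma u_i}\ge(d-l)\frac{\gamma_{l+1}}{\gamma_l}\ge d-4\ell .$$

Each term is less than 1, so the sum over $i\notin J$ is at least $d-6\ell$. For $x>-1$ and real $s$, minimizing over $s$ shows that $x(1+s)^2+s^2\ge x/(1+x)$. Therefore,

$$\gamma\sum_{i\notin J}u_i(1+t_i)^2\ge d-6\ell-\|t\|^2\ge0 .$$

□

**Theorem 4.1** *As $d\to\infty$,*

$$\frac{\delta_{K_d}}{\tau_{K_d}}\ge2\sqrt d-O\big(\sqrt{\ln d}\,\big).$$

*Moreover, $K_d$ has a compact base $C_d$ with $w(C_d)/r(C_d)\ge4\sqrt d-O(\sqrt{\ln d})$. Hence neither the constant 2 in $\delta_K\le2\sqrt{\vartheta(K)}\,\tau_K$ nor the constant 4 in $w(C)\le4\sqrt{\vartheta(K_C)}\,r(C)$ can be lowered.*

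**Proof.** Write $\tau$ and $\delta$ for the measures of $K_d$. The standard unit vectors lie in $K_d^*$, so Lemma 2.1(a) gives $\tau\le1/\sqrt n$. By Theorem 3.1, $\delta\le2\sqrt{d/n}=2/d$.

Let $p,q$ attain the minimum in Lemma 2.1(c), and put $a:=(p+q)/2$ and $c:=(p-q)/2$. Then $\|a\|=\delta$ and $\|c\|^2=1-\delta^2$. The numbers $e_1(p)$ and $e_1(q)$ are nonnegative, and their sum is at most $2\sqrt n\,\delta\le4\sqrt d$. Since $c=p-a$ and $-c=q-a$, Lemma 4.1(b), extended to the closure, gives

$$|c_i|\le\frac{4\sqrt d}{d-1}+\frac2d\le\frac5{\sqrt d}\quad\text{for every } i. \tag{9}$$

Let $m:=d-6\ell$. Apply Lemma 4.2 to $p$ with $t=-\sqrt m\,c$ and to $q$ with $t=\sqrt m\,c$. In both cases, let $J$ be the union of the two exceptional sets. The average of the two inequalities is

$$\sum_{i\notin J}\left[\left(a_i+\tfrac1n\right)(1+mc_i^2)-2\sqrt m\,c_i^2\right]\ge0 .$$

By the Cauchy-Schwarz inequality,

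$$2\sqrt m\sum_{i\notin J}c_i^2\le\left(\delta+\frac1{\sqrt n}\right)(\sqrt n+m)\le(\delta\sqrt n+1)\left(1+\frac1{\sqrt d}\right).$$

By (9), the sum on the left is at least $1-4/d^2-50\ell/d$. Hence

$$\delta\sqrt n\ge2\sqrt d\,\big(1-O(\ell/d)\big)-1=2\sqrt d-O\big(\sqrt{\ln d}\,\big). \tag{10}$$

Together with $\tau\le1/\sqrt n$, this proves the first claim.

For the second, let $u:=\mathbf 1/\sqrt n\in\operatorname{int}(K_d^*)$ and $C_d:=\{x\in K_d:\langle u,x\rangle=1\}$, viewed as a convex body in its affine hull. Since $K_d\subseteq\mathbb R^n_+$, the body $C_d$ lies in a regular simplex of inradius $1/\sqrt{n-1}$. So $r(C_d)\le1/\sqrt{n-1}$.

Suppose $-\alpha\le\langle v,x\rangle\le\beta$ on $C_d$ for a unit vector $v\perp u$. Then $\alpha u+v$ and $\beta u-v$ lie in $K_d^*$, and Lemma 2.1(b) gives $2\delta\le\alpha+\beta$. Thus $w(C_d)/r(C_d)\ge2\delta\sqrt{n-1}$, and (10) completes the proof. □

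We do not know whether 4 is also the best constant in the bound $w(C)\le4\sqrt k\,r(C)$ for $k\times k$ linear matrix inequalities.

# 5 Generalizations to Arbitrary Norms and Relationships with Absolutely Summing Constants

For a positive integer $k$, define

$$\pi_k(E^*):=\max\left\{\sum_{j=1}^k\|z_j\|:\ z_j\in E^*,\ \Big\|\sum_{j=1}^k\pm z_j\Big\|\le1\text{ for all choices of signs}\right\}.$$

This is the absolutely summing constant of $E^*$ computed with $k$ vectors (see [4]). The constraint says that $\sum_j|\langle z_j,x\rangle|\le\|x\|$ for all $x\in E$. Dropping the shortest vector shows that $\pi_k(E^*)/k$ is nonincreasing in $k$.

We need a one-sided, unweighted selection lemma of the Batson-Spielman-Srivastava type.

**Lemma 5.1** *Let $k\ge\vartheta(K)$ be an integer, and let $f$ be a convex combination of $z_1,\dots,z_N\in K^*$. Then there are $v_1,\dots,v_k\in\{z_1,\dots,z_N\}$, not necessarily distinct, with $v_1+\dots+v_k\preceq4kf$.*

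**Proof.** Take a $\vartheta$-barrier $F$ for $K^*$ with $\vartheta\le k+1$, extended by $+\infty$ outside $\operatorname{int}(K^*)$. Take $y\in\operatorname{int}(K^*)$ with $4kf\preceq y$. Let $\mu_l$ be the minimum of $F(y-v_1-\dots-v_l)$ over all lists of length $l$.

We show by induction on $l\le k$ that $\mu_l$ is finite and that every optimal list has $\langle v_j,g\rangle\le1$ for all $j$, where $g:=g(y-\sum_jv_j)$. The case $l=0$ is trivial. If the statement holds for some $l<k$, then

$$4k\langle f,g\rangle\le\langle y,g\rangle\le\vartheta+l\le2k .$$

So some $z_i$ has $\langle z_i,g\rangle\le\frac12$, and $\mu_{l+1}\le\mu_l+\ln2$ by Lemma 2.2(a). For an optimal list of length $l+1$, with its own $g$, Lemma 2.2(b) gives $\mu_l\le\mu_{l+1}-\ln(1+\langle v_j,g\rangle)$. Hence $\langle v_j,g\rangle\le1$.

Finally, let $y\to4kf$. There are only finitely many lists of length $k$, so one of them works in the limit. □

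**Theorem 5.1** *Let $E$ be an $n$-dimensional normed space.*

*(a) For every regular cone $K\subset E$ and every integer $k\ge\vartheta(K)$, we have $\delta_K\le4\pi_k(E^*)\,\tau_K$.*

*(b) For every integer $3\le k\le n$,*

$$\frac16\pi_k(E^*)\le\sup\left\{\frac{\delta_K}{\tau_K}:\ K\subset E\text{ regular},\ \vartheta(K)\le k\right\}\le4\pi_k(E^*).$$

*The lower bound already holds for cones linearly isomorphic to the product of $\mathbb R^{k-2}_+$ and one second-order cone.*

**Proof.** (a) By Lemmas 2.1(a) and 5.1, there are unit vectors $v_1,\dots,v_k\in K^*$ and a vector $f$ with $\|f\|=\tau_K$ such that $\sum_jv_j\preceq4kf$. For every signed sum $v:=\sum_j\pm v_j$, both $4kf+v$ and $4kf-v$ lie in $K^*$. Lemma 2.1(b) gives $\|v\|\le4k\tau_K/\delta_K$. Therefore $k\le\pi_k(E^*)\cdot4k\tau_K/\delta_K$.

(b) Let $l:=k-2$. Take linearly independent $z_1,\dots,z_l$ which are feasible in the definition of $\pi_l(E^*)$. By a small perturbation, $\sum_j\|z_j\|$ can be made arbitrarily close to $\pi_l(E^*)$, and $\pi_l(E^*)\ge\pi_k(E^*)/3$.

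Choose a unit vector $x_0$ annihilated by $z_1,\dots,z_l$, and choose $z_0$ with $\|z_0\|=\langle z_0,x_0\rangle=1$. Extend $z_1,\dots,z_l$ to a basis $z_1,\dots,z_{n-1}$ of the annihilator of $x_0$. Scale the new vectors so that

$$L(x):=\Big(\sum_{j>l}\langle z_j,x\rangle^2\Big)^{1/2}\le\|x\|\quad\text{for all } x.$$

Let $x_0,x_1,\dots,x_{n-1}$ be the basis of $E$ dual to $z_0,z_1,\dots,z_{n-1}$. For $\eta>0$, define

$$K:=\Big\{x:\ \langle z_j,x\rangle\ge0\ \ (1\le j\le l),\quad\sum_{j=1}^l\langle z_j,x\rangle+\eta L(x)\le\eta\langle z_0,x\rangle\Big\}.$$

This cone has the stated form, so $\vartheta(K)\le l+2=k$. If $B(x,r)\subseteq K$ and $\|x\|=1$, then $\langle z_j,x\rangle\ge r\|z_j\|$ for $1\le j\le l$. Hence

$$\tau_K\le\frac{\eta}{\sum_{j=1}^l\|z_j\|}.$$

Now let $\|x\|\le1$, and put

$$b:=\Big(\frac1\eta+2\Big)x_0+\sum_{j=1}^l\max\{0,-\langle z_j,x\rangle\}\,x_j .$$

Since $\sum_{j=1}^l|\langle z_j,x\rangle|\le1$, both $b$ and $x+b$ lie in $K$. Their norms are at most $1/\eta+M$, where $M:=3+\sum_{j=1}^l\|x_j\|$ does not depend on $\eta$. Writing $x=(x+b)-b$, we conclude that $\delta_K\ge\eta/(2+2\eta M)$. Letting $\eta\to0$ shows that the supremum is at least $\frac12\sum_{j=1}^l\|z_j\|$. □

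**Corollary 5.1** *Let $E$ be $\mathbb R^n$ with the $p$-norm, $p\in[1,+\infty]$, and let $3\le k\le n$. Then the supremum in Theorem 5.1 lies between two universal positive multiples of $k^{1/\min\{p,2\}}$.*

**Proof.** Let $q$ be the conjugate exponent, and choose the signs at random. Suppose $1<p\le2$. Then $\mathbb E\|\sum_j\pm z_j\|_q^q\ge\sum_j\|z_j\|_q^q$, and Hölder's inequality gives $\pi_k(E^*)\le k^{1/p}$. For $p=1$ this bound is trivial. The standard unit vectors attain it.

Suppose $p\ge2$. The inequalities of Khintchine and Minkowski give $\mathbb E\|\sum_j\pm z_j\|_q\ge(\frac12\sum_j\|z_j\|_q^2)^{1/2}$, so $\pi_k(E^*)\le\sqrt{2k}$. The rows of a Hadamard matrix of order $h\in(k/2,k]$, padded with zeros, give $\pi_k(E^*)\ge\sqrt h$. □

So, linear dependence on the barrier parameter is unavoidable for the 1-norm. In the other direction, the Dvoretzky-Rogers lemma [4, Lemma 1.3] gives $\pi_k(E^*)\ge\sqrt k/2$ whenever $2k\le n$. Thus no norm improves on the Euclidean order $\sqrt k$.

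# 6 Strong Infeasibility Certificates and Computation of the Measures

In this section the norm is Euclidean. Let $S$ be a linear subspace with $S\cap K\neq\{0\}$. In [16], the nonzero elements of $S\cap K$ are the potential certificates of strong infeasibility. Their condition measure is $\mathcal C_P^{CC}(S,K)$, which equals $1/\tau_{S\cap K}$ by Theorem 6.3 of [16]. Here and below, the measures of $S\cap K$ are computed in its linear span. The next bound is uniform in $S$ and needs no constraint qualification.

**Corollary 6.1** *For every regular cone $K$ and every subspace $S$ with $S\cap K\ne\{0\}$,*

$$\frac1{\delta_{S\cap K}}\le\mathcal C_P^{CC}(S,K)\le\frac{2\sqrt{\vartheta(K)}}{\delta_{S\cap K}} .$$

**Proof.** Only the upper bound is new. We may assume that $S$ is spanned by $S\cap K$. If $\dim S=1$, both measures equal 1. Otherwise, fix $\bar x\in\operatorname{int}(K)$ and $\bar s\in\operatorname{int}(K^*)$, and for $\eta>0$ let

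$$K_\eta:=\{x\in S:\ x+\eta\langle\bar s,x\rangle\bar x\in K\}.$$

The linear map in this definition is injective, and its image meets $\operatorname{int}(K)$. So $K_\eta$ is regular in $S$, and $\vartheta(K_\eta)\le\vartheta(K)$. Since $K_\eta\supseteq S\cap K$, Theorem 3.1 gives $\delta_{S\cap K}\le2\sqrt{\vartheta(K)}\,\tau_{K_\eta}$. As $\eta\to0$, every limit of balls contained in $K_\eta$ lies in $S\cap K$. Hence $\limsup_{\eta\to0}\tau_{K_\eta}\le\tau_{S\cap K}$. □

The proof of Lemma 3.1 uses global minimizers of a nonconvex function. At the cost of a larger constant, local steps suffice. Steps along directions of small curvature are used in a similar way in discrepancy minimization; see Pesenti and Vladu [19].

**Theorem 6.1** *Let $F$ be a $\vartheta$-barrier for $K^*$ whose value and first two derivatives can be evaluated. Let $s\in\operatorname{int}(K^*)$ and $\epsilon\in(0,1)$ be given, and put $\chi:=\|s\|\,\|g(s)\|/\vartheta\ge1$. After $O(\vartheta(1+\ln\chi))$ iterations, each requiring one Newton system and at most one eigenvector computation, we obtain one of the following:*

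*(a) $p,q\in K^*$ with $\|p+q\|<\epsilon\|p-q\|$, proving that $\delta_K<\epsilon$;*

*(b) $x\neq0$ with $B\big(x,\frac{\epsilon\|x\|}{13\sqrt\vartheta}\big)\subseteq K$, proving that $\tau_K\ge\frac\epsilon{13\sqrt\vartheta}$.*

**Proof.** For $p,q\in\operatorname{int}(K^*)$, define

$$\Psi(p,q):=F(p)+F(q)+\frac12\|p+q\|^2-\frac{\epsilon^2}4\|p-q\|^2 .$$

Scale $s$ so that $\|s\|^2=\vartheta$; this does not change $\chi$. Start from $p=q=s$, and repeat the following.

1. If $\|p+q\|<\epsilon\|p-q\|$, stop with (a).
2. Linearize the last term of $\Psi$ at the current point. This gives a self-concordant majorant of $\Psi$. Compute its Newton step $(\Delta p,\Delta q)$ and its Newton decrement $\lambda$. If $\lambda>\frac12$, take the damped Newton step.
3. Otherwise, if $F''(p)+F''(q)$ has an eigenvalue below $\epsilon^2$, take a corresponding eigenvector $z$ with $\|z\|_p^2+\|z\|_q^2=\frac14$. Move to the better of $(p+z,q-z)$ and $(p-z,q+z)$.
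4. If neither move applies, stop with $x:=p+q+\Delta p+\Delta q$.

A move in step 2 lowers $\Psi$ by at least $\lambda-\ln(1+\lambda)>0.05$ (see [17, Chapter 5]). In step 3, we have $\epsilon^2\|z\|^2>\frac14$. By (B3), applied to the barrier $F(p)+F(q)$, the average change of $\Psi$ over the two candidates is at most $\ln2-\frac12-\frac14<-0.05$.

Let $\rho:=\|p+q\|$. If we do not stop in step 1, the quadratic part of $\Psi$ is at least $\rho^2/4$. The gradient inequality for $F$ at $\chi s$, where $\|g(\chi s)\|=\sqrt\vartheta$, then gives

$$\Psi(p,q)\ge2F(s)-2\vartheta\ln\chi+2\vartheta-\sqrt\vartheta\,\rho+\frac{\rho^2}4\ge\Psi(s,s)-\vartheta(1+2\ln\chi).$$

This bounds the number of iterations.

Suppose we stop in step 4. Then

$$\lambda^2=\|\Delta p\|_p^2+\|\Delta q\|_q^2+\|\Delta p+\Delta q\|^2\le\tfrac14 .$$

Adding the two blocks of the Newton system gives

$$2x=g(p)+g(q)-F''(p)\Delta p-F''(q)\Delta q .$$

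For $z\in K^*$, (B2) and the eigenvalue test yield

$$2\langle z,x\rangle\ge\tfrac12(\|z\|_p+\|z\|_q)\ge\tfrac\epsilon2\|z\| .$$

So $B(x,\epsilon/4)\subseteq K$.

It remains to bound $\|x\|$. By (B1), the derivative of $\Psi$ in the direction $(p,q)$ is at least $\rho^2/2-2\vartheta$ and at most $\lambda\sqrt{2\vartheta+\rho^2}$. Since $\vartheta\ge1$, this forces $\rho^2\le7\vartheta$. Therefore $\|x\|\le\sqrt{7\vartheta}+\frac12\le\frac{13}4\sqrt\vartheta$, which gives (b). □

Now run the procedure with $\epsilon=\frac12,\frac14,\dots$ until (b) first occurs. This takes at most $\lceil\log_2(1/\delta_K)\rceil$ runs, and the last value of $\epsilon$ satisfies

$$\frac\epsilon{13\sqrt\vartheta}\le\tau_K\le\delta_K\le2\epsilon .$$

So both measures are determined within the factor $26\sqrt\vartheta$, whatever the dimension of the cone.

## References

[1] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012) 1704–1721.

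[2] R. Brandenberg and S. König, Sharpening geometric inequalities using computable symmetry measures, *Mathematika* 61 (2015) 559–580.

[3] D. Cheung and F. Cucker, A new condition number for linear programming, *Math. Prog. A* 91 (2001) 163–174.

[4] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, 1995.

[5] M. Epelman and R. M. Freund, A new condition measure, pre-conditioners, and relations between different measures of conditioning for conic linear systems, *SIAM J. Optim.* 12 (2002) 627–655.

[6] V. V. Fedorov, *Theory of Optimal Experiments*, Academic Press, 1972.

[7] R. M. Freund and J. R. Vera, Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system, *Math. Prog. A* 86 (1999) 225–260.

[8] O. Friedland, Variational sparsification, functional Helly theorems, and distance to the cube, arXiv:2610.36917, 2026.

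[9] L. Gårding, An inequality for hyperbolic polynomials, *J. Math. Mech.* 8 (1959) 957–965.

[10] O. Güler, Hyperbolic polynomials and interior point methods for convex programming, *Math. Oper. Res.* 22 (1997) 350–377.

[11] O. Güler and L. Tunçel, Characterization of the barrier parameter of homogeneous convex cones, *Math. Prog. A* 81 (1998) 55–76.

[12] O. J. Heilmann and E. H. Lieb, Theory of monomer-dimer systems, *Comm. Math. Phys.* 25 (1972) 190–232.

[13] R. Hildebrand, Canonical barriers on convex cones, *Math. Oper. Res.* 39 (2014) 841–850.

[14] J. Hoskins and Z. Kabluchko, Dynamics of zeroes under repeated differentiation, *Exp. Math.* 32 (2023) 573–599.

[15] A. Iusem and A. Seeger, Normality and modulability indices, Parts I and II, *J. Math. Anal. Appl.* 338 (2008) 365–391 and 392–406.

[16] H. J. Lara and L. Tunçel, Condition and complexity measures for infeasibility certificates of systems of linear inequalities and their sensitivity analysis, manuscript, July 2002.

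[17] Yu. Nesterov, *Lectures on Convex Optimization*, second edition, Springer, 2018.

[18] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[19] L. Pesenti and A. Vladu, Discrepancy minimization via regularization, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[20] J. Saunderson, Sparsification of sums with respect to convex cones, arXiv:2512.21812, 2025.

[21] P. Steinhagen, Über die größte Kugel in einer konvexen Punktmenge, *Abh. Math. Sem. Univ. Hamburg* 1 (1922) 15–26.

[22] J. F. Sturm, Similarity and other spectral relations for symmetric cones, *Linear Algebra Appl.* 312 (2000) 135–154.
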